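# A Subspace-Sum Proof of the Secure State Reconstruction Theorem for Nonlinear Systems Under Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a noiseless discrete-time nonlinear system with known input and $p$ sensors, at most $\bar s\le p/2$ of which are corrupted during the observation window. Shoukry et al. showed that the state is always recovered, and every corrupted sensor flagged, exactly when the system is $2\bar s$-sparse observable. We derive necessity, sufficiency and the flagging of corrupted sensors from a single formula, with no auxiliary lemma. Observability is taken for the applied input, as in the original proof, and an example shows that this is needed. For $2\bar s$-sparse flat systems with $\bar s\ge1$, we also reprove the guarantees of the associated Satisfiability Modulo Theory algorithm and lower its iteration bound from $\binom{p}{p-2\bar s+1}$ to $\binom{p-\bar s+1}{\bar s}$.

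## I. Introduction

A feedback controller acts on what its sensors report, so an adversary who alters those reports can steer the plant. One defense is redundancy: given enough sensors and a model of the plant, false readings can be recognized and the state computed from the rest. This task is known as *secure state reconstruction*.

The amount of redundancy required is well understood. For linear systems, Fawzi, Tabuada and Diggavi [2] characterized the number of correctable attacks. Shoukry and Tabuada [3] expressed the condition as *$2\bar s$-sparse observability*, meaning that observability survives the loss of any $2\bar s$ sensors. The nonlinear version is the main theorem of Shoukry et al. [1, Theorem III.6]. It underlies their Satisfiability Modulo Theory (SMT) algorithm for differentially flat systems [1, Theorem IV.4].

Several proofs are available. The one in [1] has three parts: a proposition on the attack support, an argument by contradiction for sufficiency, and the construction and verification of an attack for necessity. Mishra et al. [4, Sec. VI] compute the minimum Hamming distance between output sequences, apply the classical theorem on error correction, and note that this extends to nonlinear systems. Lee, Shim and Eun [5, Props. 1 and 2] treat the linear case through the intermediate notion of error detectability. Kim et al. [6, Props. 2 and 3] use a similar intermediate step for nonlinear sufficiency.

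In this paper, we write the reconstruction constraints as membership in a coset of a coordinate subspace. Evaluating this formula at the true state gives the claim about the attack support. Taking the union of the cosets gives the definition of $2\bar s$-sparse observability. The two directions are therefore proved together, with no intermediate notion, no coding theorem and no separate construction of an attack.

The fact underneath all these proofs, ours included, is classical: the $2s$-sparse vectors are the differences of $s$-sparse vectors. It is implicit in Hamming's work [7] and standard in compressed sensing [8], and Lu and Do [9] express unique recovery through pairwise sums of subspaces. The closest argument to ours is [5, Prop. 2], whose two halves are the two inclusions in this fact. The earlier proofs are elementary, and what we contribute is the removal of the steps that surround this fact.

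Section II sets up the problem. Section III proves the main theorem. Section IV treats the SMT algorithm for sparse flat systems. Section V shows by an example why observability must refer to the applied input, and Section VI concludes. No proof below relies on a cited result.

## II. The Secure State Reconstruction Problem

### A. Notation

Sensors are numbered $1,\dots,p$, and $\overline\Gamma$ is the complement of a set $\Gamma$ of sensors. A vector $E\in(\mathbb R^\tau)^p$ has one block $E_i$ per sensor. We write $E_\Gamma$ for the blocks indexed by $\Gamma$, and $\operatorname{supp}(E)$ for the set of indices of nonzero blocks. For $b\in\{0,1\}^p$, we let $\operatorname{supp}(b)=\{i:b_i=1\}$.

The coordinate subspaces $V_\Gamma=\{E:\operatorname{supp}(E)\subseteq\Gamma\}$ satisfy

$$V_A+V_B=V_{A\cup B},\tag{II.1}$$

since both sides are spanned by the same coordinate vectors.

### B. Dynamics and Attack Model

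The system under attack is

$$\Sigma_a:\qquad x^{(t+1)}=f\big(x^{(t)},u^{(t)}\big),\qquad y^{(t)}=h\big(x^{(t)}\big)+a^{(t)},$$

with state in $\mathcal X\subseteq\mathbb R^n$, input in $\mathcal U\subseteq\mathbb R^m$ and output in $\mathbb R^p$. The maps $f:\mathcal X\times\mathcal U\to\mathcal X$ and $h:\mathcal X\to\mathbb R^p$ are arbitrary. During a window of $\tau$ samples, the attack $a^{(t)}$ affects at most $\bar s$ sensors and is otherwise unrestricted. We assume $2\bar s\le p$ throughout, so that removing $2\bar s$ sensors makes sense.

### C. Problem Formulation

Let $u$ be the known input sequence in the window. Let $H_u(x)\in(\mathbb R^\tau)^p$ be the vector whose $i$th block $H_{u,i}(x)$ lists the attack-free outputs of sensor $i$ when the window starts in state $x$. If the true initial state is $x^*$ and the attack values are stacked in $E^*$, the measurements are

$$Y=H_u(x^*)+E^*.\tag{II.2}$$

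We call $E^*$ *admissible* if $|\operatorname{supp}(E^*)|\le\bar s$, and we let $b^*\in\{0,1\}^p$ be the indicator vector of $\operatorname{supp}(E^*)$.

**Problem II.1 (Secure State Reconstruction [1]).** Find $(x,b)\in\mathcal X\times\{0,1\}^p$ that satisfies

$$\phi:=\bigwedge_{i=1}^p\Big(\lnot b_i\Rightarrow Y_i=H_{u,i}(x)\Big)\ \wedge\ \Big(\sum_{i=1}^p b_i\le\bar s\Big)$$

and is *correct*, in the sense that

$$x=x^*\quad\text{and}\quad\operatorname{supp}(b^*)\subseteq\operatorname{supp}(b).$$

The pair $(x^*,b^*)$ satisfies $\phi$. The question is whether every pair satisfying $\phi$ is correct.

## III. $s$-Sparse Observability

**Definition III.1 ($s$-Sparse $\tau$-Observability).** The system is *$s$-sparse $\tau$-observable for the input $u$* if $H_{u,\overline\Gamma}$ is injective whenever $|\Gamma|=s$. In the notation of Section II-A, this says that for all $x,x'\in\mathcal X$,

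$$H_u(x)-H_u(x')\in\bigcup_{|\Gamma|=s}V_\Gamma\quad\Longrightarrow\quad x=x'.\tag{III.1}$$

### A. $s$-Sparse Observability and Secure State Reconstruction

The following is the main theorem, [1, Theorem III.6], with its quantifiers written out.

**Theorem III.2.** *Fix the input $u$ and let $2\bar s\le p$. The following are equivalent.*

1. *For every $x^*\in\mathcal X$ and every admissible $E^*$, each pair $(x,b)$ satisfying $\phi$ has $x=x^*$ and $\operatorname{supp}(b^*)\subseteq\operatorname{supp}(b)$.*
2. *The system is $2\bar s$-sparse $\tau$-observable for $u$.*

*Proof.* Put $B=\operatorname{supp}(b)$. By (II.2), the formula $\phi$ says that $|B|\le\bar s$ and

$$H_u(x)-H_u(x^*)\in E^*+V_B.\tag{III.2}$$

At $x=x^*$ this reads $E^*\in V_B$, that is, $\operatorname{supp}(b^*)\subseteq B$. So statement 1 says just that (III.2) forces $x=x^*$ for all $x^*$, all admissible $E^*$ and all $|B|\le\bar s$. By (II.1), the union of the right-hand sides of (III.2) over these $E^*$ and $B$ is

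$$\bigcup_{|A|,|B|\le\bar s}(V_A+V_B)=\bigcup_{|\Gamma|\le2\bar s}V_\Gamma=\bigcup_{|\Gamma|=2\bar s}V_\Gamma .$$

Hence statement 1 is (III.1) with $s=2\bar s$. ∎

### B. The Role of the Input

The definition printed in [1] calls two states indistinguishable when their outputs agree under *every* input. Read literally, it makes a system sparse observable when, after the sensors are removed, any two states are separated by *some* input. We call this the *weak* condition, since Definition III.1 implies it. The proof in [1] infers indistinguishability from agreement under the applied input alone, so the condition it uses is Definition III.1.

The literal reading is settled as follows.

- The weak condition is necessary for statement 1, by Theorem III.2.
- It is not sufficient for statement 1, as Section V shows.
- It is necessary and sufficient if measurements from $x^*$ are available under all inputs, with at most $\bar s$ sensors attacked in total. To see this, replace each block $H_{u,i}(x)$ by the family $(H_{u,i}(x))_u$. Then (III.1) becomes the weak condition. The proof above applies unchanged, because (II.1) holds for blocks in any vector space.

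For linear systems the two conditions coincide, since $H_u(x)-H_u(x')$ does not depend on $u$.

### C. Differential Flatness and $s$-Sparse Flatness

A system is *$s$-sparse flat* if its state and input can be computed from a window of outputs of any $p-s$ sensors. We need only the part concerning the state: for each set $\mathcal I$ of at least $p-s$ sensors, there is a map $\alpha_{\mathcal I}:(\mathbb R^\tau)^{\mathcal I}\to\mathcal X$ such that

$$\alpha_{\mathcal I}\big(H_{u,\mathcal I}(x)\big)=x\qquad\text{for all }x\text{ and }u.\tag{III.3}$$

Its values on all other data are arbitrary. We index time so that $\alpha_{\mathcal I}$ returns the first state of the window. This is how it is used in [1, Algorithm 2], where its value is substituted into $H_u$. By (III.3), an $s$-sparse flat system is $s$-sparse $\tau$-observable for every input.

## IV. Secure State Reconstruction Using SMT Solving

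We now turn to the algorithmic theorem of [1]. In this section the system is $2\bar s$-sparse flat, the attack is admissible, $\bar s\ge1$, and

$$q=p-2\bar s+1.$$

The restriction $\bar s\ge1$ is implicit in [1]. For $\bar s=0$ the algorithm takes one iteration, whereas $\binom pq=0$.

### A. Satisfiability Checking

Say that a state $x$ *fits* a set $\mathcal I$ of sensors if $Y_{\mathcal I}=H_{u,\mathcal I}(x)$. When $|\mathcal I|\ge p-2\bar s$, (III.3) shows that the only state that can fit $\mathcal I$ is $\alpha_{\mathcal I}(Y_{\mathcal I})$. The theory solver tests this state, and we say accordingly that $\mathcal I$ *passes* or *fails*. Thus $\mathcal I$ passes exactly when some state fits it.

### B. Overall Architecture

The Imhotep-SMT procedure of [1] repeats the following iteration.

> **Algorithm 1.**
>
> 1. Obtain from a SAT solver any $b$ with $\sum_i b_i\le\bar s$ that satisfies all stored certificates. Set $\mathcal I=\overline{\operatorname{supp}(b)}$.
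> 2. If $\mathcal I$ passes, return $(\alpha_{\mathcal I}(Y_{\mathcal I}),b)$.
> 3. Choose $J\subset\mathcal I$ with $|J|=p-2\bar s$. Try the sensors $i\in\mathcal I\setminus J$ in turn until $C=J\cup\{i\}$ fails.
> 4. Store the certificate $\sum_{k\in C}b_k\ge1$.

We omit the auxiliary Boolean variables $c_i$ of [1], which do not constrain $b$. In [1, Algorithm 3], the choices in step 3 are made by sorting residuals. The results below hold however these choices are made.

### C. Correctness and Number of Iterations

The next statement is [1, Theorem IV.4]. The proof condenses the one given there, from which the treatment of step 3 is taken, and it also counts the final iteration.

**Theorem IV.1.** *Let the system be $2\bar s$-sparse flat, with $1\le\bar s\le p/2$. Under any admissible attack, Algorithm 1 returns a correct pair $(x,b)$ within $\binom{p}{p-2\bar s+1}$ iterations.*

*Proof.* Step 1 always succeeds. Indeed, $x^*$ fits every set of attack-free sensors, so each stored $C$ contains an attacked sensor, and $b^*$ satisfies every certificate.

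Step 3 always succeeds as well. The set $\mathcal I\setminus J$ is nonempty, since $|\mathcal I|\ge p-\bar s\ge q$. A state that fits $J\cup\{i\}$ fits $J$, so it equals $\alpha_J(Y_J)$. If every $J\cup\{i\}$ passed, this one state would fit $\mathcal I$, which has just failed.

No set is stored twice, because the new $C$ misses $\operatorname{supp}(b)$ while all earlier ones meet it. Stored sets have $q$ elements. Since $p-\bar s\ge q$, some $q$-element set is attack-free and is never stored. So at most $\binom pq-1$ iterations store a certificate, and the next one returns a pair satisfying $\phi$. That pair is correct by Theorem III.2. ∎

This completes the proofs of the two theorems of [1]. The observation that each new $C$ misses $\operatorname{supp}(b)$, while earlier ones meet it, also gives a better bound. It is the hypothesis of the skew form of Bollobás's set-pair inequality, due to Frankl [10] and Kalai [11]. We include a proof of that inequality in our setting, which is a version of Blokhuis's resultant argument [12].

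**Proposition IV.2.** *Under the assumptions of Theorem IV.1, Algorithm 1 takes at most $\binom{p-\bar s+1}{\bar s}$ iterations.*

*Proof.* Let $B_1,\dots,B_N$ be the supports proposed in step 1, and let $C_1,\dots,C_{N-1}$ be the stored sets. Let $C_N$ be any set of $q$ sensors outside $B_N$. Then $C_j$ misses $B_j$ and meets $B_k$ for every $k>j$.

Let $w_k\in\mathbb R^{\bar s}$ list the elements of $B_k$, padded with zeros, and define

$$P_j(z_1,\dots,z_{\bar s})=\prod_{\ell=1}^{\bar s}\ \prod_{i\in C_j}(z_\ell-i).$$

No sensor is numbered $0$, so $P_j(w_k)=0$ exactly when $C_j$ meets $B_k$. The matrix $\big(P_j(w_k)\big)$ is therefore triangular with nonzero diagonal, and $P_1,\dots,P_N$ are linearly independent.

Each $P_j$ is symmetric and has degree at most $q$ in each variable. Such polynomials are spanned by the symmetrized monomials with exponents $q\ge e_1\ge\dots\ge e_{\bar s}\ge0$. Counting these exponent sequences gives

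$$N\le\binom{q+\bar s}{\bar s}=\binom{p-\bar s+1}{\bar s}.\qquad∎$$

This bound equals $\binom{p-\bar s+1}{q}$, so it is strictly smaller than $\binom pq$ when $\bar s\ge2$. For $p=20$ and $\bar s=5$, it gives $4{,}368$ iterations in place of $167{,}960$.

## V. Case Study: Observability That Depends on the Input

We show that the weak condition of Section III-B cannot replace statement 2 of Theorem III.2.

### A. Dynamical Model

Let $\mathcal X=\mathbb R^3$, $\mathcal U=\mathbb R$, $\tau\ge2$ and $p>2\bar s$. Take

$$f(x,v)=(x_2+vx_3,\ 0,\ 0),\qquad h_i(x)=x_1\quad(i=1,\dots,p).$$

If $v$ is the first entry of the input sequence $u$, then

$$H_{u,i}(x)=(x_1,\ x_2+vx_3,\ 0,\dots,0).$$

The outputs of any one sensor under $v=0$ and $v=1$ together determine $x$. Hence the weak condition holds after any $2\bar s$ sensors are removed.

### B. Failure of Reconstruction

Apply any input sequence, with first entry $v$, and let $x^*=0$ and $E^*=0$. The state $x=(0,-v,1)$ gives $H_u(x)=0=Y$. So $(x,0)$ satisfies $\phi$ although $x\ne x^*$. Reconstruction thus fails for every input, even with no attack.

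## VI. Conclusions

For a noiseless system with known input and at most $\bar s\le p/2$ attacked sensors, correct reconstruction is equivalent to $2\bar s$-sparse observability for that input. Both directions, and the flagging of the attacked sensors, follow from the coset formula (III.2) and the identity $V_A+V_B=V_{A\cup B}$. For $2\bar s$-sparse flat systems with $\bar s\ge1$, the SMT algorithm of [1] returns a correct estimate within $\binom{p-\bar s+1}{\bar s}$ iterations.
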